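# Online Density Estimation under Seasonal Drift: When the Hardest Times Are Rare

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe one independent sample per step from a changing distribution, and for each lag $h$ we know a bound $\Delta_h$ on the distance between distributions $h$ steps apart. Mazzetto and Upfal showed that, with a bounded drift per step, the minimax error averaged over time has the same order as the minimax error at one prescribed time. We ask whether this holds for every drift sequence. It holds for all monotone sequences, and it fails for seasonal ones. For smooth densities, we determine the average minimax risk up to constants for every drift sequence, through a linear program over spectral densities. For both discrete and smooth densities, the largest possible ratio between the two risks is logarithmic. With $m$ independent seasons we find both risks, with constants that do not depend on $m$. The support size that can be learned is exponential in $m$ on average, but only polynomial in $m$ at a prescribed time.

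## 1 Introduction

An estimator that follows a drifting distribution can be judged by its error at a given time, or by its average error over a long run. Mazzetto and Upfal (2023a) solved the first problem for general regular drift sequences. Their answer is a count: accuracy $a$ is attainable when the number of samples with drift at most $a$ reaches the i.i.d. sample complexity. They also asked whether their lower bound describes a rare event. For a drift of $\Delta$ per step on $k$ symbols it does not, since both risks are $\Theta((k\Delta)^{1/3})$.

In this work we ask the same question for an arbitrary drift sequence, including one that is not monotone in the lag. Demand today may resemble demand yesterday, a week ago and a year ago, while differing from demand six months ago. At a prescribed time such seasonality changes nothing essential, because one sorts the lags by their drift and counts as before. We show that counting gives the wrong answer for the average risk.

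For smooth densities, the right quantity is the shortest correlation time of a stationary process of amplitude $a$ whose increments respect the drift bounds. With this quantity in place of the count, we obtain matching bounds for every drift sequence. For discrete densities we prove general upper and lower bounds, which match for monotone drift and for independent seasons.

The following example shows the difference. Suppose that a distribution on $k$ symbols changes by at most $\delta$ over each of $m$ well-separated periods. For $m$ up to a constant times $\log(k/\delta^2)$, the risks, capped at $1$, are
$$
\Theta\big((k\delta^m)^{1/(m+2)}\big)\ \text{ on average},\qquad \Theta\big(m\,(k\delta^m)^{1/(m+2)}\big)\ \text{ at a prescribed time}.
$$
At a prescribed time the drifts along different seasons add up. On average, only the largest matters. If $k=4^m$ and $m$ is large, the average risk is $O(\delta)$, while the risk at a prescribed time is a constant. To achieve this, an estimator must use samples whose distribution is allowed to be disjoint from the current one.

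Our upper bounds work in the frequency domain, using a causal filter with signed weights in the smooth case and a covering of level sets in the discrete case. Our lower bounds build sequences that are hard at a constant fraction of all times.

### 1.1 Related Work

Learning under a bounded drift per step goes back to Bartlett (1992), with tight rates due to Barve and Long (1997) and Long (1999). The closest work is Mazzetto and Upfal (2023a), whose Theorem 4.9 is the case of a single season of period $1$ in our example. Windows and weights are analyzed by Mohri and Muñoz Medina (2012) and Brock and Nagler (2026). Adaptation to an unknown drift is studied by Mazzetto and Upfal (2023b), Mazzetto (2024) and Baby et al. (2025). These guarantees hold at each time separately, and no guarantee of that kind can go below the fixed-time minimax risk. Baby and Wang (2019) bound the cumulative error under a constraint on consecutive steps only.

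Least favorable spectra are classical in robust filtering (Franke, 1985; Kassam and Poor, 1985). There the signal is stationary and the constraints concern its spectrum, whereas our constraints hold for every pair of times. Seasonal drift also turns time into a grid. Offline denoising on grids under squared loss, including the limits of linear smoothers, is studied by Hütter and Rigollet (2016) and Sadhanala et al. (2016). We are not aware of an earlier comparison of the two risks for general drift sequences. Technical tools are credited where they are used.

### 1.2 Our Contributions

1. We bound the average risk of discrete density estimation for every drift sequence (Section 4).
2. We determine the average risk of smooth density estimation for every drift sequence (Section 5).
3. We show that the two risks agree for monotone drift and always agree within a logarithm, and that seasonal drift attains this logarithm (Sections 6.1 and 6.2).
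4. We relate the average risk to the additive dimension of the set of good lags, and we give an exponential separation in which all fixed nonnegative weightings of the samples fail (Section 6.3).

## 2 Preliminary

Let $X_t\sim P_t$, $t\in[n]$, be independent. An online estimator computes $\hat P_t$ from $X_1,\dots,X_t$. We consider two problems, each with a metric $d$, a loss exponent $p$, and an i.i.d. sample complexity $q(a)$ at accuracy $a$.

* **Discrete.** The $P_t$ are distributions on $[k]$ with $k\ge2$. Here $d=\mathrm{TV}$, $p=1$ and $q(a)=k/a^2$.
* **Smooth.** Let $1,\varphi_1,\varphi_2,\dots$ be the trigonometric basis of $L_2[0,1]$, so that $|\varphi_j|\le\sqrt2$, and let $\beta\ge1$. The $P_t$ are densities with $\sum_j j^{2\beta}\langle P_t,\varphi_j\rangle^2\le1$. Here $d=L_2$, $p=2$ and $q(a)=a^{-2-1/\beta}$.

For the family $\mathcal S_n$ of sequences defined in the next section, let
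$$
\mathsf{Fix}^p=\lim_{n\to\infty}\Big[\inf_{\hat P}\sup_{\mathcal S_n}\mathbb E\,d^p(\hat P_n,P_n)\Big],\qquad
\mathsf{Avg}^p=\lim_{n\to\infty}\Big[\inf_{\hat P}\sup_{\mathcal S_n}\frac1n\sum_{t=1}^n\mathbb E\,d^p(\hat P_t,P_t)\Big].
$$
The first limit exists by monotonicity. The second exists by subadditivity, since an estimator can be restarted. Clearly $\mathsf{Avg}\le\mathsf{Fix}\le1$. Implicit constants are absolute in the discrete problem, and depend only on $\beta$ in the smooth problem.

For a non-decreasing function $G:(0,\infty)\to[1,\infty]$, viewed as an effective sample size, define
$$
\varepsilon[G]=\inf\{a\in(0,1]:G(a)\ge q(a)\},
$$
with value $1$ if the set is empty. Since $q(Ca)\le q(a)/C$ for $C\ge1$,
$$
G(a)\le C\,G'(Ca)\ \text{ for all }a\le1\quad\Longrightarrow\quad\varepsilon[G']\le C\,\varepsilon[G].\tag{1}
$$

We use the following two-point bound (Tsybakov, 2009, Lemma 2.6). If $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\kappa$, then every statistic $T$ and all reals $\theta_0,\theta_1$ satisfy
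$$
\mathbb E_0|T-\theta_0|+\mathbb E_1|T-\theta_1|\ge\tfrac12e^{-\kappa}|\theta_0-\theta_1|.\tag{2}
$$
Finally, $e(x)=e^{2\pi\mathrm ix}$ and $\mathbb T=\mathbb R/\mathbb Z$. For $A\subseteq\mathbb T$, the Lebesgue measure is $|A|$.

## 3 Distribution Drift

**Definition 3.1.** A *drift sequence* is a family $(\Delta_h)_{h\in\mathbb Z}$ in $[0,\infty]$ with $\Delta_0=0$, $\Delta_{-h}=\Delta_h$ and $\Delta_{g+h}\le\Delta_g+\Delta_h$. A sequence $(P_1,\dots,P_n)$ belongs to $\mathcal S_n$ if $d(P_s,P_t)\le\Delta_{t-s}$ for all $s,t$. The drift sequence is *monotone* if $\Delta_1\le\Delta_2\le\cdots$.

**Comment.** Mazzetto and Upfal bound the distance from each past distribution to the current one. In the online problem every time is current once, so we impose the bound on all pairs. Subadditivity then only records what the triangle inequality implies for an infinite sequence.

**Definition 3.2.** The *seasonal* drift sequence with periods $s_1,\dots,s_m\in\mathbb N$ and rates $\delta_1,\dots,\delta_m\in(0,1]$ is
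$$
\Delta_h=\min\Big\{\sum_i\delta_i|x_i| : x\in\mathbb Z^m,\ \sum_ix_is_i=h\Big\}.
$$
It expresses the constraints $d(P_t,P_{t+s_i})\le\delta_i$. The periods are *independent* if $\sum_ix_is_i\ne0$ for every nonzero integer vector with $|x_i|\le4/\delta_i$. This holds, for example, if $s_{i+1}\ge5s_i/\delta_i$.

For a probability density $S$ on $\mathbb T$, let
$$
V_S(h)=\int_{\mathbb T}|1-e(h\theta)|^2S(\theta)\,d\theta .
$$
Symmetrizing $S$ preserves $V_S$ and does not increase $\|S\|_\infty$, so we may take $S$ even. A stationary process with spectral density $S$ has unit variance and mean squared increments $V_S(h)$. Its covariance operator has norm $\|S\|_\infty$, which we read as its correlation time.

**Definition 3.3.** Let $K_a=\{h\in\mathbb Z:\Delta_h\le a\}$. With $\inf\emptyset=\infty$, define
$$
\begin{aligned}
M(a)&=|K_a|,\\
N_p(a)&=\inf\{\|S\|_\infty : a^pV_S(h)\le\Delta_h^p\text{ for all }h\},\qquad p\in\{1,2\},\\
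F(a)&=\inf\{|B| : B\subset\mathbb Z\text{ finite and nonempty},\ |B+K_a|\le8|B|\}.
\end{aligned}
$$

For a finite nonempty $B$, we will use the tent function
$$
\tau(t)=\big(a-\min_{b\in B}\Delta_{t-b}\big)_+ .\tag{3}
$$
It equals $a$ on $B$, vanishes outside $B+K_a$, and satisfies $|\tau(s)-\tau(t)|\le\Delta_{t-s}$.

The next three propositions are proved in the appendix. The first is the result of Mazzetto and Upfal with the lags sorted.

**Proposition 3.4.** *In both problems, $\mathsf{Fix}\asymp\varepsilon[M]$.*

**Proposition 3.5.** *We have $\varepsilon[F]\lesssim\varepsilon[N_2]\lesssim\varepsilon[N_1]\lesssim\varepsilon[M]$.*

**Proposition 3.6.** *Let $\varepsilon[N_p]<a\le1/2$, $r=q(a)/2$ and $\Lambda=2^{12}$. For each $i\ge0$ there is a finite sum $\psi_i(\theta)=\sum_h\lambda_{i,h}|1-e(h\theta)|^2$, with $\lambda_{i,h}\ge0$, such that*
$$
\sum_h\lambda_{i,h}\Delta_h^p\le(\Lambda^ia)^p\qquad\text{and}\qquad|\{\psi_i\le1\}|\le2^{-i}/r .
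$$

## 4 Discrete Density Estimation

**Theorem 4.1.** *For every $k\ge2$ and every drift sequence,*
$$
\varepsilon[F]\lesssim\mathsf{Avg}\lesssim\varepsilon[N_1].
$$

Section 6 shows that the two sides match for monotone drift and for independent seasons.

### 4.1 Upper Bound

We may assume $\varepsilon[N_1]<1/2$. Take $a$, $r$ and $\psi_i$ as in Proposition 3.6 with $p=1$. For sequences, write $\|\mathbf P-\mathbf Q\|=\frac1n\sum_t\|P_t-Q_t\|_1$. We first cover $\mathcal S_n$, and then turn the cover into an online estimator.

**Proposition 4.2.** *For all large $n$, the family $\mathcal S_n$ has a cover $\mathcal C$ of radius $45a$ with $\log|\mathcal C|\lesssim nk/r$.*

*Proof.* Fix $i\ge0$ and $\mathbf P^0\in\mathcal S_n$, and put $b=\Lambda^ia$ and $R=45\Lambda b$. Let $\mathcal U$ be a $45b$-separated subset of $\{\mathbf P\in\mathcal S_n:\|\mathbf P-\mathbf P^0\|\le R\}$. We claim that
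$$
\log|\mathcal U|\lesssim2^{-i}nk/r.\tag{4}
$$
This suffices. Start with a single ball at a scale where $R\ge2$, and refine each ball by a maximal separated subset, scale by scale, down to $i=0$. The bounds (4) form a geometric series.

For $x\in\mathbb R$, let $\Phi(x)\in L_2(\mathbb R)$ be the indicator of the interval between $0$ and $x$, so that $\|\Phi(x)-\Phi(y)\|_2^2=|x-y|$. For $\mathbf P\in\mathcal U$, let $u=\mathbf P-\mathbf P^0$, extended by zero outside $[n]$. Applying $\Phi$ to each entry gives $\Phi(u)\in\ell_2(\mathbb Z)\otimes\mathbb R^k\otimes L_2(\mathbb R)$.

Let $\Pi$ be the Fourier projection, in the time variable, onto the symmetric set $A=\{\psi_i\le1\}$. Since $\psi_i>1$ outside $A$, Parseval's identity gives
$$
\|(I-\Pi)\Phi(u)\|_2^2\le\sum_h\lambda_{i,h}\sum_{t\in\mathbb Z}\|u_t-u_{t+h}\|_1\le\sum_h\lambda_{i,h}(4n\Delta_h+4|h|)\le5nb
$$
for large $n$. Distinct points $\Phi(u)$ are at distance at least $\sqrt{45nb}=3\sqrt{5nb}$. Hence the points $\Pi\Phi(u)$ are $\sqrt{5nb}$-separated.

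Let $W$ be the isonormal Gaussian process on this Hilbert space. Then
$$
W(\Pi\Phi(u))=\sum_{t\in[n],\,j\in[k]}B_{t,j}(u_t(j)),\qquad B_{t,j}(x)=W\big(\Pi\mathbf 1_t\otimes\mathbf 1_j\otimes\Phi(x)\big).
$$
Because $\|\Pi\mathbf 1_t\|_2^2=|A|$, each $B_{t,j}$ is a two-sided Brownian motion with variance $|A||x|$. For $\gamma>0$, the supremum of $B_{t,j}(x)-\gamma|x|$ over either half-line is exponential with mean $|A|/(2\gamma)$. Using $\sum_{t,j}|u_t(j)|\le nR$, we obtain
$$
\mathbb E\max_{\mathcal U}W(\Pi\Phi(u))\le\inf_{\gamma>0}\Big(\gamma nR+\frac{nk|A|}{\gamma}\Big)=2n\sqrt{kR|A|}.
$$
Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18) states that the expected maximum over a $\rho$-separated set $\mathcal U$ is at least $c\rho\sqrt{\log|\mathcal U|}$. Therefore $\log|\mathcal U|\lesssim nk|A|R/b$, which is (4). ∎

The next step is an online form of minimum distance estimation (Yatracos, 1985; Bousquet et al., 2019), obtained by an approachability argument (Blackwell, 1956).

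**Proposition 4.3.** *For every finite set $\mathcal C$ of sequences, there is an online estimator such that, for all $\mathbf P$ and all $\mathbf Q\in\mathcal C$,*
$$
\mathbb E\sum_t\mathrm{TV}(\hat P_t,P_t)\le2\sum_t\mathrm{TV}(Q_t,P_t)+\sqrt{2n\log|\mathcal C|}.
$$

*Proof.* At time $t$ we hold positive weights $\pi_t$ on $\mathcal C$. Consider the bilinear game
$$
\min_{P}\ \max_{(f_{\mathbf Q})}\ \sum_{\mathbf Q}\pi_t(\mathbf Q)\,\langle P-Q_t,f_{\mathbf Q}\rangle,
$$
where $P$ is a distribution and each $f_{\mathbf Q}\in[0,1]^k$. Let $(\hat P_t,(f_{t,\mathbf Q}))$ be a saddle point, and put
$$
Z_{t,\mathbf Q}=\langle\hat P_t,f_{t,\mathbf Q}\rangle-f_{t,\mathbf Q}(X_t)\in[-1,1].
$$
Optimality of the maximizer gives $\langle\hat P_t-Q_t,f_{t,\mathbf Q}\rangle=\mathrm{TV}(\hat P_t,Q_t)$. Comparing $\hat P_t$ with the point mass at $X_t$ gives $\sum_{\mathbf Q}\pi_t(\mathbf Q)Z_{t,\mathbf Q}\le0$.

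Choose $\pi_t(\mathbf Q)\propto\exp(\gamma\sum_{s<t}Z_{s,\mathbf Q})$. By Hoeffding's lemma, the normalizing sum grows by a factor of at most $e^{\gamma^2/2}$ per step. With $\gamma=\sqrt{2\log|\mathcal C|/n}$, it follows that $\sum_tZ_{t,\mathbf Q}\le\sqrt{2n\log|\mathcal C|}$ for every $\mathbf Q$. On the other hand,
$$
\mathbb E[Z_{t,\mathbf Q}\mid X_{<t}]\ge\mathrm{TV}(\hat P_t,Q_t)-\mathrm{TV}(Q_t,P_t)\ge\mathrm{TV}(\hat P_t,P_t)-2\,\mathrm{TV}(Q_t,P_t).
$$
Summing over $t$ proves the claim. ∎

The two propositions give $\mathsf{Avg}\le45a+O(\sqrt{k/r})=O(a)$. Letting $a$ decrease to $\varepsilon[N_1]$ proves the upper bound.

### 4.2 Lower Bound

We place the paired perturbations of Mazzetto and Upfal on random translates of a tent. Let $a<\varepsilon[F]$. There is a set $B$ with $|B|\le k/a^2$ such that $B^+=B+K_a$ has at most $8|B|$ elements. Let $\tau$ be as in (3).

Include each integer in a set $Z$ independently with probability $1/(16|B|)$. Call a time $t$ *private* to $z\in Z$ if $t\in z+B$ and $t\notin z'+B^+$ for every other $z'\in Z$. A given time is private with probability at least $|B|\cdot\frac1{16|B|}\cdot\frac12=\frac1{32}$. Fix $Z$ so that at least $n/32$ times in $[n]$ are private.

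Let $\ell=\lfloor k/2\rfloor$. Draw independent uniform bits $\omega_{z,j}$ for $z\in Z$ and $j\in[\ell]$, and set
$$
f_j(t)=\max_{z\in Z}\omega_{z,j}\tau(t-z),\qquad P_t(2j)=\frac{1+f_j(t)/2}{2\ell},\qquad P_t(2j-1)=\frac{1-f_j(t)/2}{2\ell}.
$$
Each $f_j$ inherits the increment bound of $\tau$, so the sequence belongs to $\mathcal S_n$.

Flipping one bit changes the distribution at no more than $8|B|$ times, each by at most $a^2/(2\ell)$ in $\chi^2$ divergence. The KL divergence between the laws of the whole sample is therefore at most $4k/\ell\le12$. If $t$ is private to $z$, then $f_j(t)=a\,\omega_{z,j}$. By (2), averaged over the bits, $\mathbb E|\hat P_t(2j)-P_t(2j)|\gtrsim a/\ell$. Summing over $j$ and over the private times gives $\mathsf{Avg}\gtrsim a$. This completes the proof of Theorem 4.1. ∎

## 5 Smooth Density Estimation

**Theorem 5.1.** *For every $\beta\ge1$ and every drift sequence,*
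$$
\mathsf{Avg}\asymp\varepsilon[N_2].
$$
*The upper bound is attained by a linear, time-invariant filter. The lower bound holds even for estimators that see all $n$ samples.*

### 5.1 Upper Bound

We may assume $\varepsilon[N_2]<1/2$. Take $a$, $r$ and $\psi_i$ as in Proposition 3.6 with $p=2$. Choose $I$ with $(2\Lambda^2)^{-I}\le a^2$, and define
$$
\Psi(\theta)=a^2+\sum_{i=0}^I(2\Lambda^2)^{-i}\psi_i(\theta)=a^2+\sum_h\lambda_h|1-e(h\theta)|^2 .
$$
Then $\sum_h\lambda_h\Delta_h^2\le2a^2$. Moreover, $|\{\Psi<(2\Lambda^2)^{-i}\}|\le2^{-i}/r$ for every $i\ge0$, so
$$
\int\log^+(1/\Psi)\lesssim1/r.
$$

By the existence of outer functions (Rudin, 1987, Theorem 17.16), there is $G(\theta)=\sum_{h\ge0}G_he(h\theta)$ with
$$
|G|^2=\min(1,\Psi),\qquad G_0=\exp\Big(-\tfrac12\int\log^+(1/\Psi)\Big).
$$
Its coefficients are real because $\Psi$ is even. Let $(w_h)_{h\ge0}$ be the coefficients of $1-G$. Then
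$$
\|w\|_2^2=1-2G_0+\int|G|^2\le2(1-G_0)\le\int\log^+(1/\Psi)\lesssim1/r.
$$

Put $D=\lceil a^{-1/\beta}\rceil$, $Y_t=(\varphi_j(X_t))_{j\le D}$ and $\mu_t=\mathbb EY_t$, with both set to zero outside $[n]$. We estimate the first $D$ coefficients of $P_t$ by $\sum_{h\ge0}w_hY_{t-h}$, and the others by zero.

At each time, the squared truncation error is at most $D^{-2\beta}\le a^2$, and the variance is at most $2D\|w\|_2^2\lesssim a^2$. For the drift error, we use Parseval's identity with $|G|^2\le\Psi$ and $\|\mu_t\|\le1$:
$$
\sum_t\|\mu_t-(w*\mu)_t\|^2\le a^2n+\sum_h\lambda_h\big(n\Delta_h^2+2|h|\big)\le3a^2n+O(1).
$$
The last term does not depend on $n$, so $\mathsf{Avg}\lesssim a$. If the output must be a density, projecting it onto the convex class of smooth densities does not increase the error. ∎

### 5.2 Lower Bound

Let $a<\varepsilon[N_2]$. There is an even density $S$ with $\|S\|_\infty\le q(a)$ and $a^2V_S(h)\le\Delta_h^2$ for all $h$. Put $D=\lceil Aa^{-1/\beta}\rceil$ and $b=\eta a$. We first choose $A\ge1$ large, and then $\eta\le1/24$ small, both depending only on $\beta$.

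Let $(u_t)$ be a centered stationary Gaussian process in $\mathbb R^D$ with independent coordinates, each of spectral density $b^2S/D$. It respects the drift bounds in mean square. We modify it so that it respects them surely.

**Proposition 5.2.** *There are vectors $v_t$, $t\in[n]$, depending on $u$, such that $\|v_t\|\le2b$, $\|v_s-v_t\|\le\Delta_{t-s}$ and $\mathbb E\|u_t-v_t\|^2\le b^2/8$.*

*Proof.* Let $E=\{h:V_S(h)\le1\}$. The Fourier coefficients of $S$ are at least $1/2$ on $E$, so Parseval's identity gives $|E|\le4\|S\|_\infty\le4q(a)$. Call $t$ *good* if
$$
\|u_t\|\le2b\qquad\text{and}\qquad\|u_t-u_{t+h}\|\le2b\sqrt{V_S(h)}\ \text{ for all }h\in E.
$$
Since $\Pr(\chi^2_D>4D)\le e^{-D/2}$, a time is bad with probability at most $5x^{2\beta+1}e^{-Ax/2}$, where $x=a^{-1/\beta}\ge1$. This is uniformly small when $A$ is large.

Any two good times satisfy $\|u_s-u_t\|\le4b\sqrt{V_S(t-s)}$, whether or not $t-s\in E$. Now $\sqrt{V_S(t-s)}$ is the distance between $e(t\,\cdot)$ and $e(s\,\cdot)$ in the Hilbert space $L_2(S)$. Kirszbraun's theorem states that a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends with the same constant. Extend $u$ from the good times in $[n]$ to all of $[n]$, taking the extension of least norm. Then project each vector onto the ball of radius $2b$, and call the result $v_t$.

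We have $\|v_s-v_t\|\le4b\sqrt{V_S(t-s)}\le\Delta_{t-s}$. Since $v_t=u_t$ at good times, Cauchy–Schwarz gives $\mathbb E\|u_t-v_t\|^2\le Cb^2\Pr(t\text{ is bad})^{1/2}\le b^2/8$. ∎

Set $P_t=1+\sum_{j\le D}v_{t,j}\varphi_j$. For small $\eta$ we have $2bD^\beta\le1$ and $2b\sqrt{2D}\le1$, so this is a sequence of densities in $\mathcal S_n$. Comparing the sample with a uniform one bounds the mutual information:
$$
I(u;X_1,\dots,X_n)\le\sum_t\mathbb E\|v_t\|^2\le4b^2n.
$$

Given any estimator, let $\hat v_t$ be its first $D$ coefficients, projected onto the ball of radius $2b$. This does not increase the error. For each fixed value of $\hat v$, the sum $\sum_t\langle u_t,\hat v_t\rangle$ is a centered Gaussian with variance at most $\sigma^2=(b^2q(a)/D)\cdot4b^2n$. The Donsker–Varadhan inequality, used as in Russo and Zou (2016), gives
$$
\mathbb E\sum_t\langle u_t,\hat v_t\rangle\le\sqrt{2\sigma^2\cdot4b^2n}\le\sqrt{32}\,\eta\,b^2n\le b^2n/4,
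$$
where we used $a^2q(a)\le D$. Since $\mathbb E\|u_t\|^2=b^2$, it follows that $\mathbb E\sum_t\|u_t-\hat v_t\|^2\ge b^2n/2$. By Proposition 5.2 and Minkowski's inequality, $\mathbb E\sum_t\|v_t-\hat v_t\|^2\ge b^2n/8$. Hence $\mathsf{Avg}\gtrsim a$, and Theorem 5.1 follows. ∎

## 6 Average Risk versus Fixed-Time Risk

By Proposition 3.5 and Theorems 4.1 and 5.1, both problems satisfy
$$
\varepsilon[F]\lesssim\mathsf{Avg}\lesssim\varepsilon[N_1].\tag{5}
$$
Unless stated otherwise, the results of this section hold for both.

### 6.1 The Largest Possible Gap

**Theorem 6.1.** *For every monotone drift sequence, $\mathsf{Avg}\asymp\mathsf{Fix}$. For every drift sequence with $\mathsf{Fix}>0$,*
$$
\frac{\mathsf{Fix}}{\log(2q(\mathsf{Fix}))}\lesssim\mathsf{Avg}\le\mathsf{Fix}.
$$

*Proof.* We may assume $\mathsf{Fix}>0$. Let $b=\varepsilon[M]/2$, so that $b\asymp\mathsf{Fix}$ and $M(b)<q(b)$. If the drift is monotone, $K_b$ is an interval. Then $F(b)\le M(b)$, and so $\varepsilon[F]\ge b$.

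In general we use ball growing (Awerbuch, 1985). Let $J=\lceil\log_8q(b)\rceil$ and $a=b/J$. We have $K_{ja}+K_a\subseteq K_{(j+1)a}$, $|K_0|\ge1$ and $|K_{Ja}|\le8^J$. Some $j<J$ therefore satisfies $|K_{ja}+K_a|\le8|K_{ja}|$. Thus $F(a)\le M(b)<q(a)$, and $\varepsilon[F]\ge b/J$. In both cases we conclude by (5). ∎

### 6.2 Seasonal Drift

For independent periods and $a\le1$, the function $M(a)$ counts the integer points of the cross-polytope $\sum_i\delta_i|x_i|\le a$. The average risk is governed instead by the box $\max_i\delta_i|x_i|\le a$. Let
$$
\mathrm{Box}(a)=\prod_i\max(1,a/\delta_i).
$$

**Theorem 6.2.** *For seasonal drift with independent periods, $\mathsf{Avg}\asymp\varepsilon[\mathrm{Box}]$. If all rates equal $\delta$, then $\mathsf{Avg}\asymp\min(1,a_*)$, where*
$$
a_*=(k\delta^m)^{1/(m+2)}\ \text{ (discrete)},\qquad a_*=\delta^{m/(m+2+1/\beta)}\ \text{ (smooth)}.
$$
*If moreover $20^{m+3}\le q(\delta)$, then $\mathsf{Fix}\asymp\min(1,m\,a_*)$. The constants do not depend on $m$.*

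Take $\delta$ small and $m=\lfloor\log_{20}q(\delta)\rfloor-3$. Then $a_*\asymp\delta$ and $\mathsf{Fix}/\mathsf{Avg}\asymp\log q(\delta)$. So the logarithm in Theorem 6.1 is attained, for every $k$ and every $\beta$.

A set of integers is *dissociated* if its subset sums are distinct. The next lemma is a version of the lemma of Chang (2002), in the entropic form of Impagliazzo et al. (2014). Let $\mathrm H$ be the binary entropy in nats.

**Lemma 6.3.** *Let $H$ be finite and dissociated, and suppose that $V_S(h)\le4v_h$ with $0<v_h\le1/2$ for all $h\in H$. Then*
$$
\log\|S\|_\infty\ge\sum_{h\in H}\big(\log2-\mathrm H(v_h)\big).
$$

*Proof.* The product $G(\theta)=\prod_{h\in H}(1+(1-2v_h)\cos2\pi h\theta)$ is positive, and it has integral $1$ because $H$ is dissociated. By Jensen's inequality, $\int S\log G\le\log\int SG\le\log\|S\|_\infty$.

With $y=|1-e(h\theta)|^2/4$, the factor indexed by $h$ equals $(1-y)\cdot2(1-v_h)+y\cdot2v_h$. By concavity, its logarithm is at least $(1-y)\log(2-2v_h)+y\log(2v_h)$. This is non-increasing in $y$, and $\int Sy\le v_h$. Its integral against $S$ is therefore at least $\log2-\mathrm H(v_h)$. ∎

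*Proof of Theorem 6.2.* Fix $a\le1$, and let $I=\{i:\delta_i\le a\}$ and $m'=|I|$. We show that, for an absolute constant $A$,
$$
N_1(Aa)\ge\mathrm{Box}(a)\qquad\text{and}\qquad F(a)\le\mathrm{Box}(64a).\tag{6}
$$
The first statement of the theorem then follows from (1) and (5). Both inequalities are trivial if $I$ is empty.

For $i\in I$, let $l_i=\lfloor\log_2(a/\delta_i)\rfloor$. By independence, the lags $2^js_i$ with $i\in I$ and $0\le j\le l_i+1$ are distinct and form a dissociated set. If $S$ is feasible for $N_1(Aa)$, then $V_S(2^js_i)\le2^{j-l_i}/A$. Choose $A$ large enough that $\sum_{u\ge0}\mathrm H(2^{-u}/(2A))\le\log2$. Lemma 6.3 gives $\|S\|_\infty\ge\prod_{i\in I}2^{l_i+1}\ge\mathrm{Box}(a)$.

For the second inequality, summing $\exp(j-\sum_i\delta_i|x_i|/u)$ over all $x$ shows that, for any index set $I$ and any $u>0$,
$$
\#\Big\{x\in\mathbb Z^I:\sum_i\delta_i|x_i|\le ju\Big\}\le e^j\prod_{i\in I}(1+2u/\delta_i).\tag{7}
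$$
Let $B_j=\{\sum_{i\in I}x_is_i:\sum_i\delta_i|x_i|\le ja\}$, so that $B_j+K_a\subseteq B_{j+1}$. The set $B_{m'}$ contains the distinct sums with all $|x_i|\le a/\delta_i$, so $|B_{m'}|\ge\mathrm{Box}(a)$. By (7),
$$
|B_{3m'}|\le(3e^3)^{m'}\mathrm{Box}(a)\le8^{2m'}\mathrm{Box}(a).
$$
Hence $|B_{j+1}|\le8|B_j|$ for some $m'\le j<3m'$. This gives $F(a)\le64^{m'}\mathrm{Box}(a)\le\mathrm{Box}(64a)$, and proves (6).

For equal rates, $a_*\ge\delta$ solves $(a/\delta)^m=q(a)$, so $\varepsilon[\mathrm{Box}]=\min(1,a_*)$. It remains to compute $\varepsilon[M]$. Let $L=a_*/\delta$. The condition $20^{m+3}\le q(\delta)$ implies $L\ge20$. If $ma_*\le1$, independence gives $M(ma_*)\ge L^m\ge q(ma_*)$. Conversely, by (7),
$$
M(ma_*/50)\le e^m(1+L/25)^m<(L/4)^m\le L^m/m^3\le q(ma_*/50).
$$
Thus $\varepsilon[M]\asymp\min(1,ma_*)$, and Proposition 3.4 applies. ∎

### 6.3 An Exponential Separation

A logarithmic gap in accuracy can be an exponential gap in support size. At a prescribed time, the effective sample size is the cardinality of $K_a$. On average, it is exponential in the additive dimension of $K_a$, up to a logarithm in the exponent.

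**Theorem 6.4.** *Consider any drift sequence and any $a\le1$ with $K_a$ finite. Let $\nu$ be the largest size of a dissociated subset of $K_a$. If $q(a)\le2^{\nu/2}$, then $\mathsf{Avg}\lesssim a$. If $q(a)>(2\nu^2+1)^\nu$, then $\mathsf{Avg}\gtrsim a$.*

*Proof.* Let $H\subseteq K_a$ be dissociated of size $\nu$. Lemma 6.3 with $v_h=1/12$ gives $N_1(3a)\ge2^{\nu/2}$.

By maximality, every element of $K_a$ is a combination of $H$ with coefficients in $\{-1,0,1\}$. So the sets $B_j=\{\sum_{h\in H}x_hh:|x_h|\le j\}$ satisfy $B_j+K_a\subseteq B_{j+1}$. If $\nu\ge1$, then $|B_{\nu^2}|\le(2\nu^2+1)^\nu\le8^{\nu^2}$, and some $j<\nu^2$ has $|B_{j+1}|\le8|B_j|$. Hence $F(a)\le(2\nu^2+1)^\nu$, which also holds for $\nu=0$. Both claims follow from (5). ∎

The last result shows that the usual estimators cannot exploit this gap.

**Theorem 6.5.** *Fix $\delta\in(0,1/4]$. For all large $m$, there is a seasonal drift sequence with $m$ periods and rate $\delta$ such that the discrete problem with $k=4^m$ has these properties.*

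1. *$\mathsf{Avg}\lesssim\delta$, while $\mathsf{Fix}\gtrsim1$.*
2. *Every estimator that uses only the samples $X_{t-h}$ with $\Delta_h\le1$ at time $t$ has worst-case average risk $\gtrsim1$.*
3. *Every weighted empirical distribution, with nonnegative weights that may depend on $t$ but not on the data, has worst-case average risk at least $3/4$.*

*Proof.* Let $p_1,\dots,p_m$ be the first $m$ primes above $4/\delta$. Put $T=\prod_ip_i$ and $s_i=T/p_i$. Reducing a relation modulo each $p_i$ shows that these periods are independent.

We have $a_*=(4\delta)^{m/(m+2)}\to4\delta$, while $M(1)\le(2m+1)^{1/\delta}<k$ for large $m$. This proves the first claim.

For the second, use the distributions of Section 4.2 with $f_j(t)=\omega_j$ constant in time. The estimator sees fewer than $k$ samples, so flipping a bit changes their law by at most $2$ in KL divergence. By (2), its Bayes risk is $\gtrsim1$ at every time.

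For the third, draw once and for all independent uniform signs $\sigma_i(x)$ for $x\in\mathbb Z/p_i\mathbb Z$, and independent uniform labels $y(l)\in[m]$ for $l\in\mathbb Z$. Let $P_t$ be the law of
$$
\big(\xi_1\sigma_1(t),\dots,\xi_m\sigma_m(t),\ y(\lfloor t/T+U\rfloor)\big),
$$
where the $\xi_i$ are Bernoulli$(\delta/2)$ and $U$ is uniform on $[0,1)$, all independent. This uses $m3^m\le k$ symbols, and every atom has mass at most $(1-\delta/2)^m$. Coupling with the same $\xi$ and $U$ gives $\mathrm{TV}(P_t,P_{t+s_i})\le\delta/2+1/p_i\le\delta$.

Let $b=\lceil9/\delta\rceil$. Call a lag $h\ge0$ *near* if $h<2T$ and at most $b$ of the primes fail to divide $h$. There are at most $2(1+\sum_ip_i)^b$ near lags, a number polynomial in $m$.

For any other lag, consider the probability, over the signs, the labels and the sample, that $X_{t-h}$ lies in the support of $P_t$. If $h\ge2T$, the last coordinate bounds it by $2/m$. Otherwise the signs bound it by $(1-\delta/4)^b$. For large $m$, both bounds are at most $1/8$.

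Let $E$ be the support of $P_t$ with the samples at near lags removed. Then $P_t(E)\ge7/8$ for large $m$, whereas $\mathbb E\hat P_t(E)\le1/8$. The Bayes risk is therefore at least $3/4$ at every time. ∎

## 7 Conclusion and Open Questions

Counting the samples with small drift determines the minimax risk at a prescribed time. It also determines the average risk under monotone drift. In general it can overestimate the average risk by a logarithmic factor, and by no more. For smooth densities, the linear program $N_2$ gives the correct rate for every drift sequence.

For discrete densities, our bounds match for monotone drift and for independent seasons, but we do not have a formula that is tight up to constants for every sequence. The discrete estimator also maintains weights over an exponentially large cover, and an efficient estimator with the same rate would be of interest. Finally, our results concern the limit $n\to\infty$. How long a history is needed before the average risk falls below the fixed-time risk remains open.

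## A Technical Propositions

For an even bounded density $S$, write $c(h)=1-V_S(h)/2$ for its Fourier coefficients. By Parseval's identity, $\sum_hc(h)^2\le\|S\|_\infty$.

### A.1 Proof of Proposition 3.5

By (1), it suffices to show that
$$
M(a)\le4N_1(a),\qquad N_1(a)\le N_2(2a),\qquad N_2(a/4)\le8F(a).
$$
If $S$ is feasible for $N_1(a)$, then $c\ge1/2$ on $K_a$. This gives the first inequality.

If $S$ is feasible for $N_2(2a)$, then $V_S\le4$ implies $a^2V_S(h)^2\le4a^2V_S(h)\le\Delta_h^2$. This gives the second.

For the third, let $B$ attain $F(a)$, let $\tau$ be as in (3), and put $S(\theta)=|\sum_t\tau(t)e(t\theta)|^2/\|\tau\|_2^2$. The support of $\tau$ has at most $8|B|$ points, so $\|S\|_\infty\le8|B|$ by Cauchy–Schwarz. Moreover,
$$
V_S(h)=\frac{\|\tau-\tau(\cdot+h)\|_2^2}{\|\tau\|_2^2}\le\frac{16|B|\Delta_h^2}{a^2|B|}.
$$
Hence $S$ is feasible for $N_2(a/4)$. ∎

### A.2 Proof of Proposition 3.6

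We first prove a growth estimate, by the sumset argument of Halász (1977):
$$
N_p(b)\le1+N_p(\Lambda b)/4\qquad\text{for all }b>0.\tag{8}
$$
Let $S$ be even, bounded and feasible for $N_p(\Lambda b)$. Since $1-c^\Lambda\le\Lambda(1-c)$, its $\Lambda$-fold convolution is feasible for $N_p(b)$. The supremum of this convolution is at most $\sum_h|c(h)|^\Lambda$.

The function $\sqrt{1-c^2}=\sqrt{V_{S*S}/2}$ is subadditive. Let $E_u$ be the set where it is at most $u$. Then $|E_{1/2}|\le\frac43\|S\|_\infty$, and the $16$-fold sumset of $E_{1/32}$ is contained in $E_{1/2}$. In $\mathbb Z$, this sumset has more than $16(|E_{1/32}|-1)$ elements. Thus $|E_{1/32}|\le1+\|S\|_\infty/12$, and
$$
\sum_h|c(h)|^\Lambda\le|E_{1/32}|+(1-2^{-10})^{(\Lambda-2)/2}\|S\|_\infty\le1+\|S\|_\infty/4.
$$
This proves (8). Since $N_p(a)\ge q(a)\ge4$, induction gives $N_p(\Lambda^ia)\ge2^iq(a)>2^ir$.

Now fix $i$ and put $b=\Lambda^ia$. The densities bounded by $2^ir$ form a convex, weakly compact subset $\mathcal D$ of $L_2(\mathbb T)$. No element of $\mathcal D$ satisfies all the constraints $V_S(h)\le(\Delta_h/b)^p$. By compactness, finitely many of these constraints already exclude all of $\mathcal D$. Strict separation in finite dimension gives weights $\lambda_{i,h}\ge0$ which, after rescaling, satisfy
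$$
\sum_h\lambda_{i,h}(\Delta_h/b)^p\le1<\min_{S\in\mathcal D}\int\psi_iS .
$$
If $\{\psi_i\le1\}$ had measure at least $2^{-i}/r$, the uniform density on it would belong to $\mathcal D$ and violate the last inequality. ∎

## B The Fixed-Time Risk (Proposition 3.4)

This is the argument of Mazzetto and Upfal (2023a), adapted to constraints on all pairs of times.

**Upper bound.** We may assume $\varepsilon[M]<1$. If $\varepsilon[M]<a\le1$, then $K_a$ contains $r=\lceil q(a)/2\rceil$ nonnegative lags, all available for large $n$. In the discrete problem, the empirical distribution of the corresponding samples has expected error at most $a+\frac12\sqrt{k/r}\lesssim a$. In the smooth problem, we use their first $D=\lceil a^{-1/\beta}\rceil$ empirical coefficients. The expected squared error is at most $a^2+2D/r+D^{-2\beta}\lesssim a^2$.

**Lower bound.** Let $a<\varepsilon[M]$, and take $B=\{0\}$ in (3). Then $\tau$ is nonzero at fewer than $q(a)$ times. Let the $\omega_j$ be independent uniform bits.

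In the discrete problem, use the distributions of Section 4.2 with $f_j(t)=\omega_j\tau(t-n)$. Flipping a bit changes the law of the sample by at most $2$ in KL divergence, so (2) gives an error $\gtrsim a$ at time $n$.

In the smooth problem, put $D=\lceil a^{-1/\beta}\rceil$ and
$$
P_t=1+\eta\,\tau(t-n)D^{-1/2}\sum_{j\le D}\omega_j\varphi_j .
$$
For a small constant $\eta$, these densities are at least $1/2$ and form a sequence in $\mathcal S_n$. Flipping a bit changes the law of the sample by at most $2\eta^2a^2q(a)/D\le2$ in KL divergence. By (2), each of the $D$ coefficients of $P_n$ has mean squared error $\gtrsim a^2/D$. Hence $\mathsf{Fix}\gtrsim a$. ∎
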